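# Convex Quadratic Cost Flows and Tensions in Strongly Polynomial $\tilde O(mn^2)$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex cost closure problem with quadratic costs can be solved in the time of one minimum cut. We study its extension in which the arcs also carry convex costs and bounds. This *convex cost tension* problem is dual to the convex cost flow problem. Consider a graph with $n$ nodes, $m\ge n$ arcs and no parallel arcs, with bounded variables and convex piecewise quadratic costs of $O(1)$ pieces each. We give a Las Vegas algorithm that solves either problem exactly in $O(mn^2\log\frac{n^2}{m}\log^2 n)$ expected arithmetic operations. The previous strongly polynomial bound for quadratic flows is Végh's deterministic $O(m^4\log m)$. On dense graphs the bound drops from $O(n^8\log n)$ to $O(n^4\log^2 n)$, which is within a logarithmic factor of Orlin's bound for linear costs. The algorithm reduces the problem to an expected $O(n\log n)$ integer problems of polynomial range, together with maximum flows and linear algebra.

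**Key words.** convex cost flow, closure problem, quadratic programming, strongly polynomial algorithms, minimum cut, randomized algorithms

**AMS subject classifications.** 90C35, 90C20, 90C27, 68W20

## 1. Introduction

In many estimation and network problems a value is chosen at each node of a graph, and the cost depends both on these values and on their differences along the arcs. For a directed graph $G=(V,A)$ and convex functions $f_j$ and $g_{ij}$, the convex cost tension problem is

$$
\begin{array}{lll}
\text{(CT)}\quad \text{Min} & \sum_{j\in V} f_j(x_j)+\sum_{(i,j)\in A} g_{ij}(x_i-x_j) &\\
\text{subject to} & \ell_{ij}\le x_i-x_j\le u_{ij} & (i,j)\in A,\\
& \ell_j\le x_j\le u_j & j\in V.
\end{array}
$$

Its dual counterpart is the convex cost flow problem,

$$
\begin{array}{lll}
\text{(CF)}\quad \text{Min} & \sum_{e\in A} C_e(y_e) &\\
\text{subject to} & \sum_{e\text{ leaves }j}y_e-\sum_{e\text{ enters }j}y_e=b_j & j\in V,\\
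& \ell_e\le y_e\le u_e & e\in A.
\end{array}
$$

The convex cost closure problem is the case of CT with constraints $x_i-x_j\ge0$ and no arc costs. Hochbaum and Queyranne [14] solved it for quadratic $f_j$ in time $O(mn\log\frac{n^2}{m})$, the time of one push-relabel computation. They pointed to two problems beyond their method: quadratic cost flows, and the extension of closure to convex costs on the arcs. Végh [23] later gave a strongly polynomial algorithm for quadratic flows, with running time $O(m^4\log m)$. Up to logarithmic factors, this is the square of Orlin's bound [19] for linear costs.

We remove a large part of this gap, and on dense graphs all of it except a logarithmic factor.

**Theorem 1.1.** *Let $G$ have $n$ nodes, $m\ge n$ arcs and no parallel arcs. Let all variables have finite bounds. Let the costs be convex and piecewise quadratic, with at most $K$ pieces each and $M$ pieces in all. Then a Las Vegas algorithm finds an exact optimal solution of CT or CF, or reports infeasibility, in*

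$$
O\Big(M+mn^2\log\tfrac{n^2}{m}\,\log\tfrac{2M}{n}\,\log M\,\log 2K\Big)
$$

*expected arithmetic operations. For rational input, all numbers computed have polynomial length.*

Linear pieces are allowed, and the coefficients may differ by arbitrary factors. For $K=O(1)$ the bounds compare as follows.

| | $m=O(n)$ | $m=\Theta(n^2)$ |
|---|---|---|
| Linear costs [19] | $O(n^2\log^2n)$ | $O(n^4\log n)$ |
| Quadratic costs [23] | $O(n^4\log n)$ | $O(n^8\log n)$ |
| Quadratic costs, Theorem 1.1 (expected) | $O(n^3\log^2n)$ | $O(n^4\log^2n)$ |

The algorithm works in rounds. In each round it knows the optimum to some accuracy, and it looks at the breakpoints of the cost functions at which the optimum might still lie. It guesses that a *random spanning forest* of these breakpoints is met exactly, and it solves the linear system that results. It then estimates the error of the guess and solves an integer problem on a grid somewhat finer than that error.

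Two facts make this fast. First, the expected number of wrong guesses is only $O(n\log\frac{2M}{n})$, although there are about $M$ breakpoints. Second, the error of a guess can be estimated within a polynomial factor by an expected $O(\log M)$ minimum cuts, however small it is.

Arithmetic operations, comparisons and draws of a uniform random integer from a range of length $O(M)$ have unit cost. Each cost function is given by its sorted breakpoints and the coefficients of its pieces. Rounding is used only for the integer problems of section 8. Logarithms in running times are taken to be at least 1.

Section 2 reviews applications and earlier work. Section 3 describes the cut computation that we use, and section 4 removes the constraints. Section 5 relates cuts to the distance from the optimum. Section 6 gives the algorithm for CT and its analysis. Section 7 treats flows and linear costs, section 8 treats integer variables, and section 9 concludes.

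## 2. Related applications and literature

The *convex s-excess problem* of [14] minimizes $\sum f_j(x_j)+\sum e_{ij}z_{ij}$ subject to $x_i-x_j\le z_{ij}$ and $z\ge0$. Hochbaum [13] solved it by parametric minimum cut and applied it to image segmentation. If the terms in $z$ are made convex and constants are added to the right-hand sides, then eliminating $z$ gives CT. Thus CT includes Markov random fields with Huber penalties, isotonic regression with Lipschitz bounds, and the dual of minimum cost flow.

Instances of CF include weighted least squares adjustment of a nonnegative table to given row and column sums, single-commodity traffic equilibrium with affine delays, and networks of resistors and diodes.

For linear costs, the first strongly polynomial algorithm is due to Tardos [22]. Galil and Tardos [9] obtained $O(n^2\log n\,(m+n\log n))$, and Orlin [19] obtained $O(m\log n\,(m+n\log n))$.

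For convex costs, the algorithms of Minoux [18], Hochbaum and Shanthikumar [15], and Karzanov and McCormick [17] are polynomial, with running times that depend on the range of the numbers. Hochbaum [12] showed that some such dependence is unavoidable for general convex costs, and raised the quadratic case. We use the following algorithm of this kind as a subroutine.

**Theorem 2.1** (Ahuja, Hochbaum, and Orlin [1]). *Let $\phi_{ij}$, $(i,j)\in A$, be convex functions that can be evaluated in constant time. Then $\sum\phi_{ij}(z_i-z_j)$ can be minimized over the integer points of a box contained in $[-U,U]^V$ in time $O(mn\log\frac{n^2}{m}\log(nU))$.*

In [1] the cost is placed on a variable $w_{ij}\ge z_i-z_j$. The form above follows by splitting $\phi_{ij}$ into a nondecreasing and a nonincreasing part. We apply the theorem only with $U$ polynomial in $n$, where it is strongly polynomial.

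For quadratic costs, Granot and Skorin-Kapov [11] gave an algorithm whose running time depends on the quadratic coefficients. Strongly polynomial algorithms were found for series-parallel networks [21] and for transportation with a fixed number of sources [5], before Végh [23] settled general networks. Cui, Li, and Miao [6] recently extended strong polynomiality to all constraint matrices with small entries. For general networks we know of no bound better than Végh's.

Several of our ingredients have earlier sources. The alternation between a trial solution and an estimate of its error is Végh's. He works with flows, makes progress one arc at a time, and finds the error by a minimum ratio cycle computation. We work with node values, where a forest suffices to describe a guess. Section 5 is a proximity argument in the tradition of [15], and we include its short proof. The count of rounds uses backward analysis as in Chan's proof [3] of the sampling lemma of Karger, Klein, and Tarjan [16]. The error estimate approximates a maximum ratio cut, for which Radzik's exact method [20] takes $O(m)$ maximum flows. Its use of a random order is related to Chan's optimization technique [4].

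## 3. Testing cuts by a maximum flow

Add a root node $0$ with $x_0=0$, and regard $f_j$ as the cost of an arc $(j,0)$. From now on $V$, $A$, $n$ and $m$ refer to this enlarged graph.

Let $E$ contain both orientations $e$ and $\bar e$ of each arc. For $e=(i,j)\in E$ put $\tau_e(x)=x_i-x_j$, and put $g_{\bar e}(\tau)=g_e(-\tau)$. For a vector $c$ on $E$ and a set $S\subseteq V$, let

$$
c(S)=\sum_{e\in E\text{ leaves }S}c_e .
$$

This sum has at most $m$ terms.

A vector $c\in(\mathbb R\cup\{+\infty\})^E$ is *admissible* if $c_e+c_{\bar e}\ge0$ for all $e$. A *circulation* is a real vector $y$ with $y_{\bar e}=-y_e$ and $y(\{j\})=0$ for all $j$. It satisfies $y(S)=0$ for all $S$.

We say that $S$ *violates* $c$ if $c(S)<0$, or if $c(S)=0$ and $0\in S\ne V$. The second alternative will break ties between optimal solutions.

**Lemma 3.1.** *For admissible $c$, one maximum flow computation finds a set that minimizes $c(S)$ and decides whether some set violates $c$. If the minimum is zero, it also finds a circulation $y\le c$.*

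*Proof.* By admissibility there is a real $y^0\le c$ with $y^0_{\bar e}=-y^0_e$. Put $w_j=y^0(\{j\})$, so that $c(S)=(c-y^0)(S)+\sum_{j\in S}w_j$. Give the arcs the capacities $c-y^0$. Join a source to each $j$ with $w_j<0$, and join each $j$ with $w_j>0$ to a sink, by arcs of capacity $|w_j|$. The cut with source side $S$ has capacity $c(S)+\sum_{w_j<0}|w_j|$. A minimum cut therefore minimizes $c(S)$.

If the minimum is zero, a maximum flow saturates all source and sink arcs, and adding it to $y^0$ gives a circulation $y\le c$. Then $c(S)=(c-y)(S)$. So no set violates $c$ exactly when every node can be reached from $0$ along arcs with $y_e<c_e$. ∎

Each such computation takes $O(mn\log\frac{n^2}{m})$ time [10].

## 4. Removing the constraints

The node bounds confine each $\tau_e$ to a bounded interval, so we may take all $\ell_e\le u_e$ to be finite. Let $L_e$ be the largest absolute value of a slope of $g_e$ on $[\ell_e,u_e]$, or zero if the interval is a point. Put $\Lambda=1+\sum_{e\in A}L_e$. As is done for node costs in [14], extend $g_e$ to the real line with slope $-\Lambda$ to the left of the interval and slope $\Lambda$ to its right. Define

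$$
F(x)=\sum_{e\in A}g_e(\tau_e(x)).
$$

The function $F$ is unchanged when a constant is added to all coordinates. Points are normalized by $x_0=0$, and on this subspace $F$ has bounded level sets. We write $\mathbf 1_S$ for the indicator vector of $S$.

**Lemma 4.1.** *If CT is feasible, its optimal solutions are the minimizers of $F$. The same holds over the integers when all bounds are integers.*

*Proof.* It suffices to show that every minimizer $x$ of $F$ is feasible. Suppose that $\tau_e(x)>u_e$ for some $e=(i,j)\in E$, where $u_{\bar e}=-\ell_e$. Let $x^\circ$ be feasible, let $d=x-x^\circ$, and let $S=\{v:d_v\ge d_i\}$. Then $e$ leaves $S$, and every arc $e'$ leaving $S$ has $\tau_{e'}(x)>\tau_{e'}(x^\circ)\ge\ell_{e'}$.

Lower $x$ on $S$ by a small $s>0$, or by $s=1$ in the integer case. The cost of $e$ falls by $s\Lambda$, and that of each other arc $e'$ rises by at most $sL_{e'}$. Hence $F$ decreases, a contradiction. ∎

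It is therefore enough to minimize $F$ and check the result for feasibility.

Convexity of the $g_e$ gives $F(x\wedge x')+F(x\vee x')\le F(x)+F(x')$ for the coordinatewise minimum and maximum. The minimizers of $F$ thus form a compact lattice. We denote its least element by $x^*$. For the same reason, $F$ has a least minimizer on each grid

$$
\Gamma(x,h)=\{x+hz:\ z\in\mathbb Z^V,\ z_0=0\},\qquad h>0.
$$

## 5. The gap theorem

The threshold theorem of [14] obtains a level set of the optimum from a minimum cut. With general convex arc costs we use cuts for a weaker purpose, which is to measure the distance to the optimum.

Write $\|d\|=\max_jd_j-\min_jd_j$. This quantity bounds every $|\tau_e(d)|$, and it bounds every $|d_j|$ when $d_0=0$. Let $g'_e$ denote the right derivative. For a point $x$ and $t\ge0$, put

$$
c^t_e=g'_e(\tau_e(x)+t),\qquad e\in E .
$$

By convexity, $c^t$ is admissible and nondecreasing in $t$. For $t>0$, call $x$ *$t$-optimal* if no set violates $c^t$. The *error* of $x$ is

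$$
\varepsilon(x)=\inf\{t>0:\ x\text{ is }t\text{-optimal}\}.
$$

**Theorem 5.1.** *For every $x$, $\ \varepsilon(x)\le\|x-x^*\|\le(n-1)\,\varepsilon(x)$.*

*Proof.* Let $t>\|x-x^*\|$ and $s=t-\|x-x^*\|$. Then $\tau_e(x^*)+s\le\tau_e(x)+t$ for all $e$. So for every $S$,

$$
0\le F(x^*+s\mathbf 1_S)-F(x^*)\le s\,c^t(S).
$$

If $0\in S\ne V$, the first inequality is strict, since otherwise $x^*-s\mathbf 1_{V\setminus S}$ would be a smaller minimizer. Hence $x$ is $t$-optimal. This proves the lower bound.

Now let $x$ be $t$-optimal. Suppose that two consecutive values among the coordinates of $x^*-x$ differ by $t+s$ with $s>0$. Let $S$ be the set of nodes above this gap. Every arc leaving $S$ has $\tau_e(x^*)-s\ge\tau_e(x)+t$. Therefore

$$
F(x^*)-F(x^*-s\mathbf 1_S)\ge s\,c^t(S)\ge0 .
$$

If $0\notin S$, this gives a smaller minimizer. If $0\in S$, then $c^t(S)>0$, and $x^*$ is not a minimizer. Both are impossible. So each of the at most $n-1$ gaps is at most $t$. ∎

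**Corollary 5.2.** *The least minimizer $x$ of $F$ on a grid $\Gamma(\hat x,h)$ satisfies $\|x-x^*\|\le(n-1)h$.*

*Proof.* We have $0\le F(x+h\mathbf 1_S)-F(x)\le h\,c^h(S)$, and the first inequality is strict when $0\in S\ne V$. So $x$ is $h$-optimal. ∎

## 6. The algorithm

A *breakpoint* is a pair $\beta=(e,p)$, where $e\in A$ and two pieces of the extended function $g_e$ meet at $p$. There are $O(M)$ breakpoints. Its *slack* is

$$
\sigma(\beta)=|\tau_e(x^*)-p|.
$$

Slacks depend only on the instance, and they are used only in the analysis.

We view a set of breakpoints as an undirected multigraph on $V$, in which $(e,p)$ joins the ends of $e$. The set *spans* $\beta$ if it connects the ends of $\beta$. At the start, the algorithm puts all breakpoints in a uniformly random order, which it keeps throughout. The word *earlier* refers to this order.

### 6.1. The trial point

A round begins with a point $x$ and a number $\delta>0$ such that $\|x-x^*\|\le\delta$. The *near* breakpoints are

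$$
B=\{(e,p):\ |\tau_e(x)-p|\le2\delta\}.
$$

They satisfy

$$
\{\beta:\sigma(\beta)\le\delta\}\ \subseteq\ B\ \subseteq\ \{\beta:\sigma(\beta)\le3\delta\}. \tag{6.1}
$$

Let $T$ consist of the members of $B$ that are not spanned by the earlier members of $B$. It is a spanning forest of $B$. We call its components the *parts*.

An arc $e$ between different parts has no near breakpoint. Hence $\tau_e(x)$ and $\tau_e(x^*)$ lie in the interior of the same piece of $g_e$. Let $q_e$ be the polynomial of that piece, and let $a_e=q_e''\ge0$. The *trial point* $\hat x$ solves

$$
\text{Min }\ Q(z)=\sum_{e\in A\text{ between parts}}q_e(\tau_e(z))\quad\text{subject to}\quad z_0=0,\quad \tau_e(z)=p\ \ \forall(e,p)\in T. \tag{6.2}
$$

**Lemma 6.1.** *Problem (6.2) has a unique solution $\hat x$, and $\|\hat x-x^*\|\le\sum_{\beta\in T}\sigma(\beta)$.*

*Proof.* Let $S$ be a union of parts with $\emptyset\ne S\ne V$. For small $|s|$,

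$$
F(x^*+s\mathbf 1_S)-F(x^*)=Q(x^*+s\mathbf 1_S)-Q(x^*).
$$

So the derivative of $Q$ at $x^*$ along $\mathbf 1_S$ is zero. Moreover, some arc leaving $S$ has $a_e>0$. Otherwise $F$ would be locally constant along $\mathbf 1_S$, and lowering the side that does not contain the root would give a smaller minimizer.

The constraints of (6.2) are consistent because $T$ is a forest. The feasible directions form the space $W$ of vectors that are constant on each part and zero at the root. Applying the previous paragraph to a level set of a nonzero $w\in W$ gives $\sum_ea_e\tau_e(w)^2>0$. Hence $\hat x$ exists and is unique.

The derivative of $Q$ at $\hat x$ along $\mathbf 1_S$ is also zero. With $d=\hat x-x^*$, subtraction gives

$$
\sum_{e\text{ leaves }S}a_e\tau_e(d)=0. \tag{6.3}
$$

Take any $\alpha$ with $\min d\le\alpha<\max d$, and let $S=\{j:d_j>\alpha\}$. Every arc leaving $S$ has $\tau_e(d)>0$. If $S$ were a union of parts, one of these arcs would have $a_e>0$, contrary to (6.3). So some member of $T$ crosses $S$.

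It follows that the intervals between $d_i$ and $d_j$, taken over the members of $T$ with ends $i$ and $j$, cover the range of $d$. The interval of $\beta\in T$ has length $\sigma(\beta)$. ∎

The bound involves only the members of $T$. It does not depend on the other near breakpoints or on the coefficients $a_e$.

### 6.2. Estimating the error

We first approximate a maximum ratio cut. In this subsection $a$ denotes an arbitrary nonnegative vector on $E$.

**Lemma 6.2.** *Let $c$ be finite and admissible, and let $a\ge0$. Suppose that $c(S)\ge0$ whenever $a(S)=0$. Put*

$$
s^*=\min\{s\ge0:\ c(S)+s\,a(S)\ge0\text{ for all }S\}.
$$

*A number $s$ with $s^*\le s\le m^3s^*$ can be found with an expected $O(\log m)$ maximum flow computations.*

*Proof.* If $a=0$, return $0$. Otherwise let $\theta_1<\dots<\theta_\nu$ be the distinct positive entries of $a$. Define

$$
r_k=\frac1{\theta_k}\max\{-c(S):\ a_e\le\theta_k\text{ for every }e\text{ leaving }S\},\qquad r=\max_kr_k .
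$$

The empty set shows that $r_k\ge0$. One maximum flow finds $r_k$, after $c_e$ is set to $+\infty$ wherever $a_e>\theta_k$. A set that attains $r_k$ has $a(S)\le m\theta_k$. A set whose largest leaving entry of $a$ is $\theta_k$ has $a(S)\ge\theta_k$. Therefore

$$
r/m\le s^*\le r. \tag{6.4}
$$

One maximum flow can also test an arbitrary nonempty set $J$ of indices against a number $s\ge0$. Let $k(e)$ be the least $k\in J$ with $\theta_k\ge a_e$. Put $c'_e=c_e+s\theta_{k(e)}$, or $c'_e=+\infty$ if there is no such $k$. Minimize $c'(S)$. There are two outcomes.

- *Success:* $c'(S)<0$ for some $S$. Let $k\in J$ be the largest $k(e)$ among the arcs leaving $S$. Then $S$ is eligible in the definition of $r_k$, and $-c(S)>s\theta_k$. The test returns $k$, and $r_k>s$.
- *Failure:* $c'(S)\ge0$ for all $S$. For $k\in J$, a set that attains $r_k$ gives $0\le-r_k\theta_k+ms\theta_k$. So $r_k\le ms$ for every $k\in J$.

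Order the indices at random, and let $J_i$ consist of the first $\min\{2^i,\nu\}$ of them. Start with $\lambda=0$. In stage $i=0,\dots,\lceil\log_2\nu\rceil$, test $J_i$ against $m\lambda$ repeatedly until the test fails. After each success, compute $r_k$ for the returned index and set $\lambda\leftarrow r_k$.

At the end, $\lambda\le r\le m^2\lambda$. By (6.4), the number $s=m^2\lambda$ has the required accuracy.

Stage $0$ has at most one success. Suppose stage $i\ge1$ starts with the value $\lambda_0$. The preceding failure shows that $r_k\le m^2\lambda_0$ on $J_{i-1}$. The first success raises $\lambda$ above $m\lambda_0$. Every further success therefore returns a new index whose value exceeds $m^2\lambda_0$, and hence exceeds all values on $J_{i-1}$.

The index in a given position of $J_i\setminus J_{i-1}$ has this property with probability at most $1/(2^{i-1}+1)$. There are at most $2^{i-1}$ such positions. So the expected number of successes in a stage is less than 2. ∎

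**Lemma 6.3.** *For any $x$, a number $\rho$ with $\varepsilon(x)\le\rho\le m^3\varepsilon(x)$ can be found with an expected $O(\log M)$ maximum flow computations, each accompanied by $O(m\log2K)$ other operations.*

*Proof.* Consider the positive numbers $p-\tau_e(x)$, where $e\in E$ and two pieces of $g_e$ meet at $p$. Let $t_1$ be the least of them for which $x$ is $t_1$-optimal, or $\infty$ if there is none. Let $t_0$ be the largest of them below $t_1$, or $0$ if there is none.

These numbers form $2m$ sorted lists, which need not be written out. A binary search with a uniformly random pivot among the remaining numbers finds $t_0$ and $t_1$ with an expected $O(\log M)$ tests. Each test uses Lemma 3.1 and one search in each list. We have $t_0\le\varepsilon(x)\le t_1$.

For $t_0\le t<t_1$ we can write $c^t=c+(t-t_0)a$, where $c=c^{t_0}$ and $a\ge0$. Check whether a set with $a(S)=0$ violates $c$. This is Lemma 3.1 with $c_e$ replaced by $+\infty$ wherever $a_e>0$.

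If such a set exists, it violates $c^t$ throughout the interval. Then $\varepsilon(x)=t_1$, which is finite by Theorem 5.1, and we return $t_1$.

Otherwise Lemma 6.2 applies. For $t_0<t<t_1$, the point $x$ is $t$-optimal if $t>t_0+s^*$, and it is not if $t<t_0+s^*$. Hence $\varepsilon(x)=\min\{t_0+s^*,t_1\}$, and we return $\rho=\min\{t_0+s,t_1\}$. ∎

### 6.3. Refinement on a grid

**Lemma 6.4.** *Suppose that $\|\hat x-x^*\|\le Dh$, where $D$ is an integer polynomial in $n$. The least minimizer of $F$ on $\Gamma(\hat x,h)$ can be found in $O(mn\log\frac{n^2}{m}\log n\log2K)$ operations.*

*Proof.* Put $\phi_e(k)=g_e(\tau_e(\hat x)+hk)$. An evaluation takes $O(\log2K)$ operations. By Corollary 5.2, the required point is $\hat x+hz^*$ with $|z^*_j|\le D+n$ for all $j$. Apply Theorem 2.1 to this box, with $z_0=0$. Since the box contains $z^*$, the result $z$ is a minimizer on the whole grid.

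It remains to pass from $z$ to the least minimizer. The vector $c_e=\phi_e(\tau_e(z)+1)-\phi_e(\tau_e(z))$ is admissible. Also $c(S)\ge0$ for all $S$, because $c(S)$ is the change in cost when $z$ is raised by one on $S$. Lemma 3.1 gives a circulation $y\le c$. The inequalities for $e$ and $\bar e$ say that $\tau_e(z)$ minimizes $\phi_e(k)-y_ek$ over the integers.

For every $z'$ we have $\sum_{e\in A}y_e\tau_e(z')=0$. So an integer vector $z'$ is a minimizer exactly when each $\tau_e(z')$ lies in the interval of integer minimizers of $\phi_e(k)-y_ek$. Find these intervals, truncated to $|k|\le2(D+n)$, by binary search. Then $z^*$ is the least solution of a system of difference constraints for which the solution $z$ is known. One run of Dijkstra's algorithm finds it. ∎

### 6.4. The number of rounds

Let **error**$(x)$ denote the procedure of Lemma 6.3.

> PROCEDURE CONVEX COST TENSION.
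>
> **Step 0:** Order the breakpoints at random. Set $x=0$ and $\rho=$ **error**$(x)$. If $\rho=0$, output $x$ and stop. Otherwise set $\delta=n\rho$.
>
> **Step 1:** From $x$ and $\delta$, compute the forest $T$ and the trial point $\hat x$.
>
> **Step 2:** Set $\rho=$ **error**$(\hat x)$. If $\rho=0$, output $\hat x$ and stop.
>
> **Step 3:** Set $h=\rho/(9m^3n^2)$. Let $x$ be the least minimizer of $F$ on $\Gamma(\hat x,h)$. Set $\delta=(n-1)h$ and go to Step 1.

By Theorem 5.1 the output is $x^*$, and $\|x-x^*\|\le\delta$ holds after Step 0. By Corollary 5.2 this inequality also holds after Step 3. In Step 3 we have $\|\hat x-x^*\|\le n\rho$, so Lemma 6.4 applies with $D=9m^3n^3$.

To count the rounds, order the breakpoints a second time, by nondecreasing slack. Break ties by a fixed rule. The word *tighter* refers to this order, which is not random. Call $\beta$ a *record* if it is not spanned by the breakpoints that are both earlier and tighter than $\beta$.

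**Lemma 6.5.** *The expected number of records is $O(n\log\frac{2M}{n})$.*

*Proof.* Condition on the set $X$ of the first $j$ breakpoints in the random order. The members of $X$ that are not spanned by tighter members of $X$ form a forest, so there are at most $n-1$ of them. The $j$th breakpoint is uniform in $X$, and it is a record exactly when it lies in this forest. This has probability at most $\min\{1,(n-1)/j\}$. Summing over $j$ gives the bound. ∎

The set $B$ depends on the past choices of the algorithm, and it need not be an initial segment of the slack order. The next lemma holds for every run and so avoids this dependence.

**Lemma 6.6.** *If a round replaces $\delta$ by $\delta'$, then $\delta'<\delta/3$, and some record has slack in $(3\delta',3\delta]$.*

*Proof.* Since the round does not stop, $\hat x\ne x^*$. By Lemma 6.1, the forest $T$ has a member of positive slack. Let $\beta\in T$ have the largest slack, and call this slack $\bar\sigma$. Lemma 6.3, Theorem 5.1 and Lemma 6.1 give

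$$
\rho\le m^3\|\hat x-x^*\|\le m^3n\bar\sigma .
$$

Thus $\delta'<\rho/(9m^3n)\le\bar\sigma/9$. By (6.1) we have $\bar\sigma\le3\delta$, and so $\delta'<\delta/3$.

Let $X$ be the set of breakpoints with slack less than $\bar\sigma/3$. As $\bar\sigma/3\le\delta$, (6.1) gives $X\subseteq B$. Call a breakpoint outside $X$ *exposed* if it is not spanned by the members of $X$ that are earlier than it. The breakpoint $\beta$ is exposed, because it is not even spanned by the earlier members of $B$.

Let $\gamma$ be the tightest exposed breakpoint. Consider any breakpoint that is both earlier and tighter than $\gamma$. Either it lies in $X$, or it is spanned by still earlier members of $X$. If all these breakpoints together spanned $\gamma$, then the members of $X$ earlier than $\gamma$ would span it too. They do not, so $\gamma$ is a record. Finally,

$$
3\delta'<\bar\sigma/3\le\sigma(\gamma)\le\bar\sigma\le3\delta .\qquad ∎
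$$

The intervals $(3\delta',3\delta]$ of different rounds are disjoint. Every round but the last therefore has its own record, and we obtain the following.

**Theorem 6.7.** *The procedure outputs $x^*$ after an expected $O(n\log\frac{2M}{n})$ rounds.*

### 6.5. Complexity

*The forest.* The near breakpoints of an arc form an interval in its sorted list, and only the earliest of them can enter $T$. Balanced trees built once in $O(M)$ time return this element in $O(\log2K)$ time per arc. Kruskal's algorithm then finds $T$ in $O(m\log n)$ time.

*The linear systems.* By (6.1) and $\delta'<\delta/3$, the set $B$ only shrinks. So the parts only split, and the space $W$ of Lemma 6.1 only grows. We maintain a basis $w^1,w^2,\dots$ of $W$, starting from the single part $V$ and the empty basis. When a part splits in two, we append the indicator vector of a half that does not contain the root. There are at most $n-1$ splits.

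In this basis the Hessian of (6.2) is the positive definite matrix

$$
H_{kl}=\sum_{e\in A\text{ between parts}}a_e\,\tau_e(w^k)\,\tau_e(w^l).
$$

Its existing entries never change. Indeed, the polynomial $q_e$ is determined by $x^*$, and an arc that newly comes to lie between parts has $\tau_e(w^k)=0$ for all old basis vectors. A split adds one row and one column. These are computed in $O(n^2)$ operations, and $H^{-1}$ is updated by the Schur complement formula in $O(n^2)$ more. The total over all splits is $O(n^3)$.

In each round, a feasible point of (6.2) is read off the forest. One Newton step with $H^{-1}$ then gives $\hat x$ in $O(n^2)$ operations.

*The total.* By Lemmas 6.3 and 6.4, the expected work in a round, conditioned on the preceding history, is $O(mn\log\frac{n^2}{m}\log M\log2K)$. Together with Theorem 6.7 this gives the bound of Theorem 1.1.

*The size of the numbers.* Each trial point solves a linear system formed from the input coefficients and $\Lambda$. Earlier rounds affect only which system is chosen. So $\hat x$ has length polynomial in the input, and lengths do not accumulate from round to round. The entries of $H^{-1}$ are ratios of minors of $H$. The number $\rho$ is either $t_1$, or $t_0$ plus a multiple of one ratio $r_k$, and it determines $h$ and the grid. The flow subroutines work with sums and differences of the function values and slopes supplied to them. All these numbers have polynomial length.

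This proves Theorem 1.1 for CT.

## 7. Special cases

### 7.1. Convex quadratic cost flows

Check feasibility of CF by a maximum flow, and suppose that it is feasible. Define

$$
C^*_e(\tau)=\max\{\tau y-C_e(y):\ \ell_e\le y\le u_e\}.
$$

The graph of the subdifferential $\partial C_e^*$ is the mirror image of the polygonal graph of $\partial C_e$. Hence $C^*_e$ is convex and piecewise quadratic. It has at most a constant times as many pieces as $C_e$, and it is computed in linear time. Its two unbounded pieces are linear.

The Lagrangian dual of CF is

$$
\text{Min }\ \sum_{e\in A}C^*_e(\tau_e(x))-\sum_{j}b_jx_j . \tag{7.1}
$$

The constraints of CF are linear and its costs have bounded slopes. So the dual optimum is attained, and there is no duality gap.

Let $P>0$ exceed the absolute values of all breakpoints of the functions $C^*_e$. Suppose that two consecutive coordinates of a dual optimum, in sorted order, differ by more than $P$. The objective is linear in this gap as long as the gap is at least $P$, and by optimality its slope is zero. The gap can therefore be reduced to $P$. Since $\sum_jb_j=0$, we may also translate $x$. Thus the bounds $0\le x_j\le nP$ preserve the optimal value, and with them (7.1) is an instance of CT.

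Let $x^*$ solve this instance. A flow is optimal exactly when it satisfies the conservation equations and $y_e\in\partial C^*_e(\tau_e(x^*))$ for each $e$. These sets are intervals, so one maximum flow finds such a $y$. This completes the proof of Theorem 1.1. ∎

Infinite capacities can be allowed in the standard quadratic problem, where $C_e(y)=\kappa_ey^2+\gamma_ey$, $\kappa_e\ge0$ and $\ell_e=0$, provided that an optimum exists. Take an optimal flow of least sum. Decompose it into paths, of total value at most $\sum|b_j|$, and at most $m$ cycles. Flow on each cycle can be reduced, so $\sum(2\kappa_ey_e+\gamma_e)\le0$ along it.

Each cycle has an arc with finite capacity or with $\kappa_e>0$. Otherwise its cost would be zero and it could be removed. Its value is therefore at most a finite capacity or at most $\sum_{e'}|\gamma_{e'}|/(2\kappa_e)$. This gives an explicit finite bound to put in place of the infinite capacities.

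### 7.2. Piecewise linear costs

Here all $a_e$ in section 6.1 are zero. The proof of Lemma 6.1 then shows that there is only one part. So $T$ is a spanning tree, it determines $\hat x$, and no linear algebra is needed.

In particular, minimum cost flow with arbitrary real costs and capacities reduces to an expected $O(n\log\frac{2m}{n})$ integer tension problems of polynomial range. Each is accompanied by an expected $O(\log n)$ maximum flows.

## 8. The integer problems

**Corollary 8.1.** *Under the assumptions of Theorem 1.1, with integer bounds and supplies, the integer versions of CT and CF can be solved in the same expected time, using $O(m)$ floor operations.*

*Proof.* For CT, compute $x^*$ and put $\hat x=\lfloor x^*\rfloor$. Then $\|\hat x-x^*\|\le1$. Lemma 6.4 with $h=D=1$ finds an integer minimizer of $F$, and Lemma 4.1 applies.

For CF, compute an optimal pair $y^*,x^*$ for the continuous problem. The value $y^*_e$ minimizes $C_e(y)-\tau_e(x^*)y$ on $[\ell_e,u_e]$. Hence its floor or its ceiling minimizes this function over the integers of the interval. Choose these values.

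All unit residual arcs now have nonnegative reduced costs with respect to $x^*$, and the total excess is less than $m$. The successive shortest path algorithm for convex costs [2, Chap. 14] removes the excess by fewer than $m$ unit augmentations. This takes $O(m(m\log2K+n\log n))$ operations, which is within the bound. ∎

## 9. Conclusions and extensions

On dense graphs, convex quadratic flows and tensions can be computed exactly within a logarithmic factor of the classical strongly polynomial time for linear flows. The result does not reach the time of a single maximum flow, the possibility mentioned at the end of [14]. We use $\tilde O(n)$ computations of that size.

The algorithm calls its maximum flow routine and the routine of Theorem 2.1 as black boxes. Suppose that both problems, the second with polynomial range and real function values, can be solved in $\Phi(n,m)\ge m$ operations. For costs with $O(1)$ pieces, section 6 then gives expected time $\tilde O(n\,\Phi(n,m)+n^3)$, and the term $n^3$ is absent for piecewise linear costs. A polynomial improvement on $\Phi=\tilde O(mn)$ for dense graphs would therefore beat Orlin's bound there, even with quadratic costs. See [7] for progress on the maximum flow part of this question. The almost-linear time algorithm of [8] does not supply such an improvement directly, since its running time depends on the sizes of the capacities.

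Randomness is used in two places: the order of the breakpoints and the order of the indices in Lemma 6.2. We do not know whether the same bound can be attained deterministically.
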